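\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ar}[1]{\xrightarrow{#1}}
\newcommand{\lift}[1]{\mathrel{{#1}^{\dagger}}}
\newcommand{\CP}{\mathcal P}
\newcommand{\CQ}{\mathcal Q}
\newcommand{\CM}{\mathcal M}
\newcommand{\FP}{\mathbb F_P}
\newcommand{\dfc}{\operatorname{def}}

\begin{document}
\title{Checking Probabilistic Bisimulation in Expected Linear Time\\
on Nearly Dense Systems with Word-Size Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng and Du gave an ``on the fly'' algorithm that decides probabilistic
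bisimilarity in time $O(n^7/\log n)$ on systems with $n$ states and
boundedly many transitions per state. Partition refinement lowers this to
$O(n^2\log n)$. In general it takes time $O(m\log r)$ for $r\geq n$
transitions whose distributions have $m$ nonzero probabilities in total.

We improve these bounds on a RAM with words of $O(\log r)$ bits, assuming
that each distribution has a common denominator that fits in a word. Our
algorithm is randomised and never errs. It computes bisimilarity and all
its finite approximations in space $O(m)$ and expected time
$O(m+m\log^2(r^2/m)/\log r)$. This is linear as soon as
$m\geq r^2/2^{O(\sqrt{\log r})}$, while for $m\leq r^{2-\Omega(1)}$ it only
matches the known bound. With boundedly many transitions per state it is
$O(n^2)$, which is optimal. We also give an ``on the fly'' version. Up to an
additive term in the word size, its cost depends only on the part of the
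system that lies within the depth at which the two given states differ.
\end{abstract}

\section{Introduction}
Probabilistic bisimilarity \cite{LS91,SL95} is the standard way of saying
that two processes with random choices behave alike. It is used to compare
an implementation with a specification and to shrink a model before
verifying it, so the cost of deciding it has been studied for a long time.

We consider \emph{probabilistic labelled transition systems} (pLTSs). A
state of such a system chooses nondeterministically among transitions
$s\ar{a}\Delta$, each leading to a distribution $\Delta$ over states. Deng
and Du \cite{DD11} characterised bisimilarity on pLTSs by logics, by metrics
and by an algorithm. It is the last characterisation that we strengthen.
Their complexity theorem \cite[Section~7]{DD11} says that, with $n$ states
and a bounded number of transitions per state, two states can be compared
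``on the fly'' in time $O(n^7/\log n)$ and space $O(n^2)$.

Let $r\geq n$ be the number of transitions and $m$ the number of nonzero
probabilities. The fastest algorithms known to us are global and take time
$O(m\log r)$ \cite{GVV18,WDMS20}, which is $O(n^2\log n)$ in the setting of
\cite{DD11}. They repeatedly take a set $B$ of states and read every
probability of entering $B$, so a single probability may be read $\log n$
times. When probabilities fill whole machine words, this cost cannot be
removed by storing several of them in one word. We show that on nearly dense
systems most of the reading is unnecessary, because it is enough to
\emph{locate} the transitions that behave differently from their class.

Our results hold on a RAM with $w$-bit words, for rational distributions each
of which has a common denominator below $2^w$. The algorithms use random
bits, but their answers are always correct.
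\begin{enumerate}
\item For $w=O(\log r)$, bisimilarity and all its finite approximations can
be computed in space $O(m)$ and expected time
\[O\Big(m+m\,\frac{\log^2(r^2/m)}{\log r}\Big)\]
(Theorems~\ref{t:correct} and~\ref{t:main}). This bound is always
$O(m\log r)$. It is $o(m\log r)$ if $m=r^{2-o(1)}$, and it is $O(m)$ if
$m\geq r^2/2^{O(\sqrt{\log r})}$. Thus linear time is reached even on systems
that are sparser than a full transition matrix by more than any power of
$\log r$.

\item With boundedly many transitions per state, the expected time is
$O(n^2)$. No algorithm can do better in the worst case, even if it compares
only two states and may err with probability $1/3$
(Proposition~\ref{p:lower}).

\item Two states can be compared ``on the fly'' within the same bound, plus
$w^{O(\log w)}$, where $r$ and $m$ now count only the part of the system
within the least depth at which the states differ. For bisimilar states they
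count the reachable part (Theorem~\ref{t:local}).
\end{enumerate}
These are asymptotic results. We have not optimised the constants, which are
far too large for practical use.

\paragraph{Related work}
Baier, Engelen and Majster-Cederbaum \cite{BEM00} decide bisimilarity on
pLTSs by refining a partition of the states together with one of the
transitions. The bound $O(m\log r)$ is due to Groote, Rivera Verduzco and de
Vink \cite{GVV18} and, independently, to Wi{\ss}mann, Dorsch, Milius and
Schr\"oder \cite{WDMS20}. For Markov chains it was known earlier
\cite{DHS03,VF10}. Those algorithms are deterministic and only add, subtract
and compare probabilities, so they need less from the machine than ours.
Section~\ref{s:refine} follows this line of work and is not new. It uses
Hopcroft's rule of omitting the largest part \cite{Hop71}, applied in rounds
as by Cardon and Crochemore \cite{CC82}, and the counters of Paige and Tarjan
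\cite{PT87}.

Lower bounds of the form $\Omega((m+n)\log n)$ have been proved for classes
of refinement algorithms by Berkholz, Bonsma and Grohe \cite{BBG17} and by
Groote, Martens and de Vink \cite{GMV23}. Their hard instances are sparse,
and on sparse systems we claim no gain.

Randomisation has been applied to refinement before. Biondi, Tribastone and
Tschaikowski \cite{BTT26} multiply the matrix of a weighted graph by random
vectors that are constant on blocks. This suits parallel hardware, but their
worst-case bound is $O(nm)$. Our tools are classical as well: random linear
fingerprints \cite{Fre77}, testing in groups \cite{Dor43}, reduction modulo
random primes \cite{KR87}, and table lookup \cite{ADKF70}. Counting equal
packets before expanding them is the idea of the mailman algorithm
\cite{LZ09}, and savings of a factor $\log n/\log(n^2/m)$ on unweighted
graphs appear in \cite{FM95,BVW08}. What we add is a family of fingerprints
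that follows all the splits at linear total cost, a way of paying for
arithmetic precision by the shrinking of classes, and a linear-time check of
the whole run.

\paragraph{Outline of the paper}
Section~\ref{s:pbisi} fixes the definitions and the machine model.
Section~\ref{s:refine} reduces bisimilarity to one operation, that of
splitting transitions by their probability of entering a set.
Section~\ref{s:finger} implements the operation by fingerprints, and
Section~\ref{s:residue} supplies an extra step needed for large sets. The
global algorithm and the lower bound are in Section~\ref{s:global}, and the
``on the fly'' algorithm is in Section~\ref{s:local}.
Section~\ref{s:conclude} lists what remains open.

\section{Probabilistic bisimulation}\label{s:pbisi}
A finitary pLTS has a finite set $S$ of states and a finite set $E$ of
transitions $s\ar{a}\Delta$, where $a$ is an action and $\Delta$ a
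distribution over $S$. We write $\Delta(B)$ for $\sum_{t\in B}\Delta(t)$. We
only need to lift equivalence relations to distributions. For an equivalence
$R$, the lifting is given by
\begin{equation}\label{e:lift}
\Delta\lift{R}\Theta\quad\mbox{iff}\quad
\Delta(B)=\Theta(B)\ \mbox{ for all }B\in S/R;
\end{equation}
see \cite[Section~2]{DD11} for its agreement with the other usual definitions.

\begin{definition}
Let ${\sim_0}=S\times S$. Put $s\sim_{k+1}t$ if every transition
$s\ar{a}\Delta$ is matched by some $t\ar{a}\Theta$ with
$\Delta\lift{\sim_k}\Theta$, and conversely.
\end{definition}
The relations $\sim_k$ form a decreasing chain of equivalences. On a finitary
pLTS their intersection is \emph{probabilistic bisimilarity} $\sim$
\cite[Section~4]{DD11}. By \emph{computing the chain} we mean producing the
tree of all blocks of the partitions $S/{\sim_k}$, ordered by inclusion, with
the index $k$ at which each block is split and with the states listed at the
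leaves.

For $e\in E$, let $\Delta_e$ be its distribution and $|e|$ the size of the
support of $\Delta_e$. Put
\[n=|S|,\qquad r=|E|,\qquad m=\sum_{e\in E}|e|.\]
We give each deadlocked state a self-loop, labelled with one fresh action
common to all of them. This changes none of the relations $\sim_k$, and lets
us assume $2\leq n\leq r\leq m\leq r^2$. Logarithms are to base $2$. Our
target is the bound
\[T=T(r,m)=m+m\,\frac{\log^2(r^2/m)}{\log r}.\]

We use a RAM with $w$-bit words, the usual arithmetic including
multiplication and division, and random words. Space is counted in words. We
assume that $m<2^w$ and that names of states and actions fit in a word. A
distribution $\Delta_e$ is given by an integer $d_e<2^w$ and by the list of
the nonzero integers $\nu(e,t)$ such that $\Delta_e(t)=\nu(e,t)/d_e$.
Different transitions may have different denominators. We write $\nu(e,B)$
for $\sum_{t\in B}\nu(e,t)$.

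Two distinct fractions with denominators below $2^w$ differ by more than
$2^{-2w}$, so $\lfloor 2^{2w}\Delta_e(B)\rfloor$ serves as an exact key for
the value $\Delta_e(B)$. Dictionaries are implemented by universal hashing
\cite{CW79}, with their own random bits. Their operations are always correct
and take amortised expected constant time.

Using counting sort, we number the transitions so that
\begin{equation}\label{e:order}
f<e\quad\mbox{implies}\quad |f|\leq|e|.
\end{equation}
The \emph{leader} of a set of transitions is its least element. When a
partition is refined, the leader of a class stays the leader of its own part.
Hence a transition becomes a leader at most once.

\section{Refining partitions}\label{s:refine}
We maintain a partition $\CP$ of $S$ into \emph{blocks} and a partition $\CQ$
of $E$ into \emph{classes}. For $B\subseteq S$, the operation
\textbf{Split}$(B)$ is required to divide every class according to the values
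$\Delta_e(B)$. Algorithm~\ref{a:refine} reduces bisimilarity to this
operation.

\begin{algorithm}[ht]
\caption{\textbf{Refine}}\label{a:refine}
\begin{algorithmic}
\STATE $\CP:=\{S\}$; \quad $\CQ:=$ the partition of $E$ by actions
\REPEAT
\STATE let $N(s)$ be the set of names of the classes containing a transition from $s$
\STATE divide every block of $\CP$ according to the sets $N(s)$
\STATE from every block just divided, collect all parts except one largest part
\STATE call \textbf{Split}$(B)$ for every collected part $B$
\UNTIL{no block was divided}
\end{algorithmic}
\end{algorithm}

The collected parts are called \emph{splitters}. Among several largest parts
we omit the one with the least state, and within a round we treat splitters
in the order of their least states. As long as \textbf{Split} works
correctly, the sequence of splitters and the partition $\CQ$ after each call
therefore depend on the input alone.

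The partition $\CQ$ is stored in an array in which each class fills an
interval. It is changed only by the following primitive. Given a list of
transitions with keys, the primitive groups the listed members of each class
by key and makes each group a class with a fresh name. The unlisted members
keep the old name; if there are none, one of the groups keeps it. This takes
expected time linear in the length of the list. A transition that receives a
fresh name makes a \emph{move}, and $\mu$ denotes the total number of moves.

\begin{lemma}\label{l:refine}
If all calls of \textbf{Split} are correct, then \textbf{Refine} computes the
chain and ends with $\CP=S/{\sim}$. Outside these calls it uses expected time
$O(r+n\log n+\mu)$ and space $O(r)$.
\end{lemma}
\begin{proof}
Write $e\equiv_k f$ if $e$ and $f$ have the same action and
$\Delta_e\lift{\sim_k}\Delta_f$. We claim that $\CP=S/{\sim_k}$ and
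$\CQ=E/{\equiv_k}$ after $k$ rounds. This holds for $k=0$. If it holds for
$k$, then $s\sim_{k+1}t$ iff $N(s)=N(t)$, so the next round produces
$S/{\sim_{k+1}}$. Two distributions that agree on a block and on all but one
of its parts also agree on the remaining part. By (\ref{e:lift}), the calls
of \textbf{Split} thus produce $E/{\equiv_{k+1}}$. Once a round divides no
block, the chain is constant from there on.

For the cost, we keep in a dictionary the number of transitions that each
state has in each class, omitting zeros. From the transitions moved in the
previous round we obtain, in linear time, the symmetric difference between
the old and the new set $N(s)$ for every $s$ where it is nonempty. In the
first round the old sets are empty and all transitions count as moved. States
of one block have equal old sets, so it suffices to compare these
differences. For each class name in turn, we take the states whose difference
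contains that name and detach them from their blocks. With doubly linked
lists this costs $O(1)$ per detached state.

At most one part of an old block is left untouched. We have to enumerate it
only if it is no larger than some touched part, which pays for the
enumeration. Each splitter accounts for one additional block, so there are
fewer than $n$ splitters and sorting them costs $O(n\log n)$.
\end{proof}

The next lemma holds whether or not \textbf{Split} works correctly.
\begin{lemma}\label{l:halving}
Let $B_1,\dots,B_z$ be the splitters in the order of their use, and let
$0<b\leq n$.
\begin{enumerate}
\item If $i<j$ and $B_i\cap B_j\neq\emptyset$, then $B_j\subseteq B_i$ and
$|B_j|\leq|B_i|/2$.
\item A state lies in at most $\log(n/b)$ splitters of size at least $b$. In
particular, $\sum_i|B_i|\leq n\log n$.
\item At most $2n/b$ splitters have size at least $b$.
\end{enumerate}
\end{lemma}
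\begin{proof}
A splitter has at most half the size of the block it was cut from. Splitters
of the same round are disjoint, and a block that is divided in a later round
and meets $B_i$ is contained in $B_i$. This gives (1) and (2). By (1), the
splitters with sizes in $[2^jb,2^{j+1}b)$ are disjoint, so there are at most
$n/(2^jb)$ of them. Summing over $j\geq0$ gives (3).
\end{proof}

We measure the effect of a splitter as follows.
\begin{definition}
For $X\subseteq E$ and $B\subseteq S$, the \emph{defect} $\dfc_B(X)$ is $|X|$
minus the largest number of members of $X$ that share one value
$\Delta_e(B)$. We put $\dfc_B(\CQ)=\sum_{C\in\CQ}\dfc_B(C)$.
\end{definition}

\begin{lemma}\label{l:defect}
Suppose all calls of \textbf{Split} are correct, and let $\CQ_{i-1}$ be the
partition before the $i$-th call. Then
$\sum_i\dfc_{B_i}(\CQ_{i-1})\leq r\log r$.
\end{lemma}
\begin{proof}
The defect of a class counts its members outside one largest part. Whenever a
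transition is counted, the size of its class is at least halved.
\end{proof}

The \emph{direct method} for \textbf{Split}$(B)$ adds up the numerators
$\nu(e,t)$ with $t\in B$ and passes the transitions with $\Delta_e(B)>0$ to
the primitive. By Lemmas~\ref{l:refine} and~\ref{l:halving}, it computes the
chain in expected time $O(m\log r)$ and space $O(m)$. Now put
\[\ell=\log r,\qquad L=\big\lceil\log(r^2/m)+\sqrt{\ell}\,\big\rceil,\qquad
H=2^L,\]
so that $T=\Theta(mL^2/\ell)$. If $L>\ell/256$, the direct method already
takes time $O(T)$. If $w>2^{\sqrt\ell}$, then $r<w^{\log w}$ and it takes time
$w^{O(\log w)}$. We call the remaining inputs \emph{dense}. They satisfy
\begin{equation}\label{e:dense}
m\geq r^2/H\qquad\mbox{and}\qquad \max\{L,\ell,w\}\leq H\leq r^{1/256}.
\end{equation}
For them any cost of order $r^{5/3}H^{10}$ is $O(m)$, and we call such a cost
\emph{negligible}. Up to and including Lemma~\ref{l:verify} we assume that
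the input is dense.

\section{Splitting by fingerprints}\label{s:finger}
We distribute the transitions into buckets. One random linear combination per
bucket tells us whether the bucket needs to be examined.

Choose a prime $P$ between $2^{3w}$ and $2^{3w+1}$. Sampling and testing
\cite{AKS04} take expected time $w^{O(1)}=r^{o(1)}$. Every $d_e$ is invertible
modulo $P$, and the inverses are found in the negligible time $O(rw)$, so we
may read probabilities as elements of $\FP$. Since
$|\nu(e,B)d_f-\nu(f,B)d_e|<P$, the values $\Delta_e(B)$ and $\Delta_f(B)$ are
equal in $\FP$ exactly when they are equal as rationals. We draw independent
uniform $\rho_e\in\FP$ for $e\in E$. We also store the numerators in a
dictionary, so that a single value $\Delta_e(B)$ can be computed exactly in
expected time $O(|B|)$.

\subsection{Sketches}
Fix an integer $g$ with $H^2\leq g\leq r$. A class, and each of its members,
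is \emph{heavy} if the class has more than $g$ members, and \emph{light}
otherwise. There are two kinds of \emph{buckets}.
\begin{itemize}
\item A heavy transition $e$ lies in the \emph{home bucket} numbered
$\lceil e/g\rceil$.
\item Light transitions lie in \emph{bins}. A light class that is present
initially, or arises from a heavy class, is put as a whole into the current
bin, where its members stay for good. When the current bin holds at least $g$
transitions, a new bin is started.
\end{itemize}
There are at most $4r/g$ buckets, each with at most $2g$ members, and every
light class is contained in one bin. Put $c_e=\rho_e$, except that for the
leader $f$ of a light class $C$ we put
$c_f=-\sum_{e\in C\setminus\{f\}}\rho_e$.

\begin{definition}
The \emph{$g$-sketch} consists of the buckets, the list of heavy classes, the
array
\[M[j,t]=\sum_{e\text{ in bucket }j}c_e\,\Delta_e(t)\qquad(t\in S),\]
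and, for each heavy class $C$ and each home bucket $j$ that meets $C$, the sum
$W[j,C]$ of the $\rho_e$ over the members of $C$ in bucket $j$. All sums are
taken in $\FP$.
\end{definition}
The entries of $W$ are kept in a dictionary and in a linked list, each with
its number of summands. There are $O(\min\{r,r^2/g^2\})$ of them.

\begin{lemma}\label{l:maintain}
The $g$-sketch can be built, and maintained under any sequence of refinements
of $\CQ$, in total expected time $O(m+rg+\mu)$ and space $O(m)$.
\end{lemma}
\begin{proof}
The array $M$ has $O(rn/g)=O(m)$ entries. Changing the bucket or the
coefficient of a transition $e$ costs $O(|e|)$, so the initial construction
costs $O(m)$.

When a heavy class is divided, each move changes at most two entries of $W$.
Parts that remain heavy require no change of $M$. Parts that become light are
taken out of $W$ and transferred to a bin. This happens once per transition
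and costs $O(m)$ in total.

When a light class is divided, we recompute its leaders and coefficients in
time $O(g)$. There are fewer than $r$ such events. Only the coefficients of
the old leader $f$ and of the new leaders change. There is at least one new
leader $e$, and $|f|\leq|e|$ by (\ref{e:order}). Hence the update of $M$ costs
$O(|e|)$ per new leader $e$. A transition becomes a leader at most once, so
these updates cost $O(m)$ in total.
\end{proof}

\subsection{Testing buckets}
Algorithm~\ref{a:test} compares each transition with a \emph{pivot} in its
class. Write $\pi(e)$ for the pivot of the class of $e$, and call $e$
\emph{deviant} if $\Delta_e(B)\neq\Delta_{\pi(e)}(B)$.

\begin{algorithm}[ht]
\caption{\textbf{Test}$(B,g)$}\label{a:test}
\begin{algorithmic}
\STATE for each heavy class $C$, draw a uniform pivot $\pi(C)\in C$ and compute $\Delta_{\pi(C)}(B)$
\STATE (the pivot of a light class is its leader)
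\FORALL{buckets $j$ of the $g$-sketch}
\STATE $D_j:=\sum_{t\in B}M[j,t]-\sum_{C}W[j,C]\,\Delta_{\pi(C)}(B)$, the second sum being empty for a bin
\STATE if $D_j\neq0$, \emph{open} the bucket: compute $\Delta_e(B)$ for all its members $e$
\ENDFOR
\STATE pass the deviant members of the opened buckets to the primitive, keyed by their values
\end{algorithmic}
\end{algorithm}

The pivot of a light transition lies in the same bin, so the last line can
indeed recognise the deviant members. By the choice of the coefficients, for
both kinds of buckets we have
\begin{equation}\label{e:D}
D_j=\sum_{e\text{ in bucket }j}\rho_e\big(\Delta_e(B)-\Delta_{\pi(e)}(B)\big).
\end{equation}
Thus only buckets with a deviant member are opened. A \emph{miss} occurs if a
bucket has a deviant member and yet $D_j=0$. For the analysis we also consider
the \emph{ideal} version of \textbf{Test}, which does the same work but opens
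exactly the buckets with a deviant member. An \emph{ideal run} is one in which
every call of \textbf{Test} is ideal.

\begin{lemma}\label{l:test}
In the absence of a miss, \textbf{Test}$(B,g)$ coincides with its ideal
version and performs \textbf{Split}$(B)$. Given the partition $\CQ$ on which
it is called, the ideal version takes expected time
\[O\Big(\frac{r|B|}{g}+\min\Big\{r,\frac{r^2}{g^2}\Big\}+g\,|B|\dfc_B(\CQ)\Big),\]
not counting the maintenance of sketches.
\end{lemma}
\begin{proof}
Without a miss, all deviant transitions are separated from their pivots and
grouped by value, as required. There are at most $r/g$ heavy classes and
$4r/g$ buckets, so the first two terms cover the pivots and all the $D_j$.

Opening a bucket costs $O(g|B|)$. A light class forces at most one bucket to
be opened, and none if its defect is $0$. Let a heavy class $C$ fall into
parts of sizes $x_1\geq x_2\geq\cdots$ according to the values. Its expected
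number of deviant members is
\[\sum_i\frac{x_i}{|C|}\,(|C|-x_i)\leq(|C|-x_1)+\sum_{i\geq2}x_i=2\dfc_B(C).\]
So at most $2\dfc_B(\CQ)$ buckets are opened in expectation.
\end{proof}

\section{Splitting by residues}\label{s:residue}
Call a splitter \emph{large} if it has more than $r/H^4$ states. By
Lemma~\ref{l:halving}, there are at most $2H^4$ large splitters, and a state
lies in at most $4L$ of them. For these the last term in Lemma~\ref{l:test}
may be too big. We therefore reduce the defect first, using residues of the
values modulo small primes. A short residue cannot separate a class into very
many parts. But a transition that needs a long residue ends up in a much
smaller class, and this cannot happen to it often.

Let $k=2^I$ be the largest power of two not exceeding $\ell/(256L)$. For
$0\leq i\leq I$, put $b_i=2^{i+4}L$, draw $p_i$ uniformly from the primes up
to $2^{b_i}$, and let $q_i=p_0p_1\cdots p_i$. Note that $q_i<2^{2b_i}$. Since
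$2^{b_I}\leq r^{1/16}$, the primes can be listed by a sieve at negligible cost.

\subsection{Computing residues}
A \emph{packet} is a string of at most $\ell/8$ bits. A table indexed by one
packet has $O(r^{1/8})$ entries, and one indexed by two packets has
$O(r^{1/4})$. For $e\in E$ put $\gamma_e=|e|/k+\lceil r/H^2\rceil$. By
(\ref{e:dense}),
\begin{equation}\label{e:gamma}
\sum_{e\in E}k\gamma_e\leq m+2\ell r^2/H^2\leq 3m.
\end{equation}

\begin{lemma}\label{l:columns}
The residues $\nu(e,B)\bmod p_0$ for all $e\in E$ can be computed, for each
large splitter $B$ as it arrives, in total time $O(T)$ and space $O(m)$.
\end{lemma}
\begin{proof}
Cut $E$ into strips of $H^2$ consecutive transitions. Encode a nonzero
numerator $\nu(e,t)$ by the position of $e$ in its strip and by its residue
modulo $p_0$, using $2L+16L$ bits. For each state $t$ and each strip, put
these codes into packets of $k$ codes, padding the last packet with zeros.
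They fit because $18kL\leq\ell/8$. If $t$ occurs in $m_t$ supports, it gets at
most $m_t/k+\lceil r/H^2\rceil$ packets. All this takes time and space $O(m)$.

Given $B$, run through the packets of its states and count, for each strip,
how often each bit string occurs. Then decode each pair of a strip and a bit
string once, and add its $k$ residues, multiplied by the count, to the
transitions concerned. Decoding and resetting the counters cost
$O(r^{9/8}k)$ per splitter, which is negligible over $2H^4$ splitters.
Counting costs in total
\[O\Big(4L\sum_{t\in S}\big(m_t/k+\lceil r/H^2\rceil\big)\Big)
=O\big(mL^2/\ell+Lr^2/H^2\big)=O(T).\qedhere\]
\end{proof}

Longer residues are computed for one transition at a time.
\begin{lemma}\label{l:rows}
With a total overhead of $O(m)$ in time and space, the following queries can
be answered for the current large splitter $B$ and any $e\in E$: the residue
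$\nu(e,B)\bmod p_i$ in time $O(2^i\gamma_e)$, for $0\leq i\leq I$, and the
exact value $\Delta_e(B)$ in time $O(|e|)=O(2^I\gamma_e)$.
\end{lemma}
\begin{proof}
For exact values we mark the states of $B$ once and scan the support of
$\Delta_e$.

For residues, cut $S$ into strips of $H^2$ consecutive states. Within each
strip, cut the support of $\Delta_e$ into \emph{chunks} of $k$ states, padding
the last chunk with entries of numerator $0$. Then $e$ has at most $\gamma_e$
chunks. The positions of the states of a chunk within their strip take $2kL$
bits and form its \emph{address packet}. The \emph{level-$i$ code} of the
chunk lists its $k$ numerators modulo $q_i$, in $2^i$ packets of $k/2^i$
residues each. They fit because $(k/2^i)\cdot2b_i=32kL\leq\ell/8$.

The level-$I$ code is obtained by $k$ divisions. Since $q_i$ divides
$q_{i+1}$, a packet of level $i$ is a function of two packets of level $i+1$,
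and we tabulate this function for each $i$. All codes of a chunk are then
built in time and space $O(k+\sum_{i\leq I}2^i)=O(k)$. By (\ref{e:gamma}) the
total is $O(m)$. For each $i$ we also tabulate the function that takes a
packet of level $i$ and a mask of $k/2^i$ bits, and returns the sum of the
selected residues modulo $p_i$. The tables have negligible cost.

When $B$ arrives, we compute for every strip and every possible address
packet the $k$-bit mask of the addressed states that lie in $B$. This costs
$O(r^{9/8}k)$ per splitter and is again negligible. A query now needs, for
each chunk, one lookup for its mask and $2^i$ lookups for the partial sums.
\end{proof}

\subsection{Increasing the precision}
For a rational $x/y$ in lowest terms, let its \emph{$i$-th label} be
$xy^{-1}\bmod p_i$ if $p_i\nmid y$, and $\infty$ otherwise. Given $B$, write
$\lambda_i(e)$ for the $i$-th label of $\Delta_e(B)$, and put
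$\lambda_{I+1}(e)=\Delta_e(B)$. Transitions with equal values have equal
labels. For $i\leq I$ and $p_i\nmid d_e$, we obtain $\lambda_i(e)$ from
$\nu(e,B)\bmod p_i$. If $p_i\mid d_e$, we obtain it from the exact value. In
both cases Euclid's algorithm adds $O(w)$ steps.

\begin{lemma}\label{l:collision}
Fix $B$, $e$, $f$ and $i\leq I$. The probability that $p_i\mid d_e$ is at most
$2^{-b_i/2}$. If $\Delta_e(B)\neq\Delta_f(B)$, then the probability that
$\lambda_i(e)=\lambda_i(f)$ is also at most $2^{-b_i/2}$.
\end{lemma}
\begin{proof}
The second event implies that $p_i$ divides
$d_ed_f(\nu(e,B)d_f-\nu(f,B)d_e)$. So in either event $p_i$ divides a fixed
nonzero integer of absolute value below $2^{4w}$, which has fewer than $4w$
prime factors. By Chebyshev's estimate there are at least $2^{b_i}/(2b_i)$
primes up to $2^{b_i}$. The probability is thus at most $8wb_i2^{-b_i}$.
Finally $w\leq H\leq2^{b_i/16}$, and $8b_i\leq2^{7b_i/16}$ because
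$b_i\geq16$.
\end{proof}

\begin{algorithm}[ht]
\caption{\textbf{Presplit}$(B)$}\label{a:presplit}
\begin{algorithmic}
\STATE compute $\lambda_0(e)$ for all $e$, using Lemma~\ref{l:columns}
\FORALL{classes $C\in\CQ$}
\STATE divide $C$ by $\lambda_0$ into \emph{cells of stage $0$}
\FOR{$i=0,\dots,I$}
\STATE call a cell $X$ of stage $i$ \emph{thin} if $|X|\leq2^{-b_i/4}|C|$, and \emph{thick} otherwise
\STATE divide each thin cell by $\lambda_{i+1}$ into cells of stage $i+1$, using Lemma~\ref{l:rows}
\ENDFOR
\ENDFOR
\STATE by one call of the primitive, make the thick cells and the cells of stage $I+1$ the new classes
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:presplit}
\textbf{Presplit}$(B)$ never separates members of a class that have equal
values on $B$. Consider a run in which all calls of \textbf{Split} are correct
and those with a large splitter begin with \textbf{Presplit}. Then:
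\begin{enumerate}
\item for each large $B$, the partition $\CQ'$ left by \textbf{Presplit}$(B)$
satisfies $\mathbb E[\dfc_B(\CQ')]\leq2r/H^4$;
\item all calls of \textbf{Presplit} together take expected time $O(T)$, not
counting the maintenance of sketches.
\end{enumerate}
\end{lemma}
\begin{proof}
The first assertion holds because labels are functions of the values. In the
run considered, each splitter $B$ and the partition before \textbf{Split}$(B)$
depend on the input alone. In particular they are independent of the primes.
\begin{enumerate}
\item Fix a class $C$. Let $Z_i$ be the number of ordered pairs in $C$ with
different values but equal $i$-th labels. By Lemma~\ref{l:collision},
$\mathbb E[Z_i]\leq2^{-b_i/2}|C|^2$. Each member of a cell $X$ of stage $i$
differs in value from at least $\dfc_B(X)$ other members, so $X$ contributes
at least $|X|\dfc_B(X)$ pairs to $Z_i$. Therefore the defects of the thick
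cells of stage $i$ add up to at most $Z_i2^{b_i/4}/|C|$, which has expectation
at most $2^{-b_i/4}|C|$. Cells of stage $I+1$ have defect $0$. It remains to
sum over $C$ and $i$, using $\sum_i2^{-b_i/4}\leq2/H^4$.

\item Residues modulo $p_0$ cost $O(T)$ by Lemma~\ref{l:columns}. Euclid's
algorithm and the grouping into cells cost $O(r\ell w)$ per splitter, which is
negligible in total. By Lemma~\ref{l:collision}, the exact evaluations caused
by $p_i\mid d_e$ have expected cost $O(m\sum_i2^{-b_i/2})=O(m/H^8)$ for each
of at most $2H^4$ splitters.

It remains to bound the other queries to Lemma~\ref{l:rows}. Suppose that, for
some splitter, the last stage reached by $e$ is $i+1$, where $i\geq0$. The
queries for $e$ then cost $O(2^i\gamma_e)$ together. Moreover $e$ was in a
thin cell of stage $i$, so the logarithm of the size of its class drops by at
least $b_i/4=4L\cdot2^i$. Over the whole run this logarithm drops by at most
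$\ell$. Hence the numbers $2^i$ incurred by $e$ add up to at most
$\ell/(4L)\leq128k$. The total cost is $O(\sum_ek\gamma_e)$, which is $O(m)$
by (\ref{e:gamma}).\qedhere
\end{enumerate}
\end{proof}

\section{A global algorithm}\label{s:global}
On dense inputs we run \textbf{Refine} with Algorithm~\ref{a:split} as its
splitting operation. Two sketches are maintained throughout, one with $g=H^2$
and one with $g=\lceil r^{2/3}\rceil$. The second is needed because very small
splitters are too numerous for us to spend time $r$ on each.

\begin{algorithm}[ht]
\caption{\textbf{Split}$(B)$ on dense inputs}\label{a:split}
\begin{algorithmic}
\IF{$|B|<H$}
\STATE \textbf{Test}$(B,\lceil r^{2/3}\rceil)$
\ELSIF{$|B|\leq r/H^4$}
\STATE \textbf{Test}$(B,H^2)$
\ELSE
\STATE \textbf{Presplit}$(B)$; \textbf{Test}$(B,H^2)$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:ideal}
The ideal run computes the chain in expected time $O(T)$. With probability at
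least $7/8$, the actual run has no miss and coincides with the ideal run.
\end{lemma}
\begin{proof}
By Lemmas~\ref{l:test} and~\ref{l:presplit}, every call of \textbf{Split} in
the ideal run is correct, so Lemma~\ref{l:refine} applies. We add up the three
terms of Lemma~\ref{l:test}, using $\sum_i|B_i|\leq r\ell$ and
(\ref{e:dense}).
\begin{itemize}
\item For the splitters with $|B|<H$, the sums are $O(r^{4/3}\ell)$,
$O(r^{5/3})$ and, by Lemma~\ref{l:defect}, $O(r^{2/3}H\cdot r\ell)$. All are
negligible.
\item There are at most $2r/H$ other splitters. For them the first two terms
add up to $O(r^2\ell/H^2+r^2/H)=O(m)$.
\item For the splitters with $H\leq|B|\leq r/H^4$, Lemma~\ref{l:defect} bounds
the sum of the third terms by $O(H^2\cdot(r/H^4)\cdot r\ell)=O(m)$.
\item For the large splitters, Lemma~\ref{l:presplit}(1) bounds its
expectation by $O(H^2\cdot r\ell\cdot r/H^4)=O(m)$.
\end{itemize}
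\textbf{Presplit} costs $O(T)$. Every move is made within the time counted so
far, so $\mathbb E[\mu]=O(T)$. Lemmas~\ref{l:refine} and~\ref{l:maintain} then
bound the remaining work by $O(T)$.

Now let both runs use the same random choices. They coincide up to the first
miss. In the ideal run the splitters, classes, buckets and pivots do not
depend on the numbers $\rho_e$. Fix all the other random choices. For a bucket
with a deviant member, (\ref{e:D}) is then a fixed nonzero linear form in the
$\rho_e$, and it vanishes with probability $1/P$. At most $4r^2$ buckets are
tested in all, so a miss has probability at most $4r^2/P\leq1/8$.
\end{proof}

A miss can later lead to the separation of bisimilar states. It is therefore
not enough to check that the final partition is a bisimulation, and we check
the history of the run instead.

\begin{lemma}\label{l:verify}
After a completed run, we can decide deterministically in time and space
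$O(m)$ whether a miss has occurred.
\end{lemma}
\begin{proof}
During the run we store the splitters $B_1,\dots,B_z$ and the forest of all
classes that ever existed, noting in which call of \textbf{Split} each class
was divided. This takes space $O(r\ell)$. The leaders of all these classes are
found bottom-up in time $O(r)$. We form the following triples.
\begin{itemize}
\item If a class with leader $f$ was divided during the $i$-th call, we form
$(e,f,i-1)$ for each leader $e\neq f$ of one of its parts.
\item If a final class has leader $f$, we form $(e,f,z)$ for each of its other
members $e$.
\end{itemize}
A triple $(e,f,i)$ is \emph{valid} if $\Delta_e$ and $\Delta_f$ agree on
$B_1,\dots,B_i$.

If there was no miss, all calls were correct, and so all triples are valid.
Conversely, suppose all triples are valid. Let $C$ be a class at the end of
the $i$-th call. We show by induction on $e\in C$ that $e$ has the same value
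on $B_i$ as the leader of $C$. If $e$ is not that leader, it either becomes a
leader in a later call or never does. In both cases there is a triple
$(e,f,i')$ with $i'\geq i$, $f\in C$ and $f<e$. Thus
$\Delta_e(B_i)=\Delta_f(B_i)$, and the induction hypothesis applies to $f$. A
miss in the $i$-th call would have left a deviant transition in the class of
its pivot. Hence there was none.

To check the triples, we go through $i=1,\dots,z$ and maintain for each state
$t$ the largest $j\leq i$ with $t\in B_j$, if there is one. This costs
$O(r\ell)$ in total. At time $i$, let $X_j$ be the set of states for which
this index is $j$. By Lemma~\ref{l:halving}(1), $B_j$ is the disjoint union of
$X_j$ and of those $X_{j'}$ with $j<j'\leq i$ and $B_{j'}\subseteq B_j$. By
downward induction on $j$, two distributions therefore agree on
$B_1,\dots,B_i$ iff they agree on $X_1,\dots,X_i$. For a triple $(e,f,i)$ we
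test the latter by adding up numerators over the two supports and
cross-multiplying. This takes time $O(|e|+|f|)$, which is $O(|e|)$ by
(\ref{e:order}). Each transition is the first component of at most one triple,
so the total is $O(m)$.
\end{proof}

We can now describe the complete algorithm \textbf{Global}, for arbitrary
inputs. If the input is not dense, it runs \textbf{Refine} with the direct
method. Otherwise it makes independent \emph{attempts}. An attempt runs
\textbf{Refine} with Algorithm~\ref{a:split} for at most $8cT$ steps, where
$cT$ is the bound of Lemma~\ref{l:ideal}. It succeeds if the run finishes and
the check of Lemma~\ref{l:verify} finds no miss. The result of the first
successful attempt is returned.

\begin{theorem}\label{t:correct}
On a finitary pLTS represented as in Section~\ref{s:pbisi}, \textbf{Global}
terminates with probability $1$. Whenever it terminates, it returns the chain
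of the relations $\sim_k$ and the partition $S/{\sim}$.
\end{theorem}
\begin{proof}
For the direct method this is Lemma~\ref{l:refine}. A successful attempt has
no miss, so it is an ideal run and its result is correct. By Markov's
inequality, the ideal run exceeds the time limit with probability at most
$1/8$. By Lemma~\ref{l:ideal}, each attempt thus succeeds with probability at
least $3/4$.
\end{proof}

\begin{theorem}\label{t:main}
Consider a pLTS with $r\geq n$ transitions and $m$ nonzero probabilities,
represented as in Section~\ref{s:pbisi} with denominators below $2^w$. If
$w=O(\log r)$, then \textbf{Global} uses space $O(m)$ and expected time
\[O\Big(m+m\,\frac{\log^2(r^2/m)}{\log r}\Big).\]
For arbitrary $w$ the same holds with $w^{O(\log w)}$ added to the time.
\end{theorem}
\begin{proof}
Inputs that are not dense were treated at the end of Section~\ref{s:refine}.
On a dense input, an attempt and its check cost $O(T)$, and the expected
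number of attempts is at most $4/3$. The space bounds of
Lemmas~\ref{l:refine}, \ref{l:maintain}, \ref{l:columns}, \ref{l:rows}
and~\ref{l:verify} do not depend on the absence of misses. Finally,
$w^{O(\log w)}=O(r)$ when $w=O(\log r)$.
\end{proof}

\begin{corollary}\label{c:main}
Let $w=O(\log r)$ and let each distribution have a common denominator below
$2^w$. Then bisimilarity can be computed without error in expected time
\begin{enumerate}
\item $O(m)$, if $m\geq r^2/2^{O(\sqrt{\log r})}$;
\item $O(n^2)$, if the number of transitions per state is bounded;
\item $O(m+m\log^2(n^2/m)/\log n)$, for Markov chains with labelled states.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $x=\log(r^2/m)$. In (1) we have $x^2=O(\ell)$. For (2), note that
$T=r^22^{-x}(1+x^2/\ell)=O(r^2)$ and $r=O(n)$. In (3) each state has one
transition, whose action is the label of the state, so $r=n$.
\end{proof}

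The bounds (1) and (2) cannot be lowered, even for one pair of states. The
proof is the usual argument by block sensitivity \cite{Nis91}.

\begin{proposition}\label{p:lower}
Let $n$ and $D$ be even, with $2\leq D\leq n/2$. Every randomised algorithm
that decides bisimilarity of two states with error probability at most $1/3$
reads $\Omega(m)$ numerators in expectation on some pLTS with $n$ states, at
most two transitions per state, denominators at most $n$, and $m=\Theta(nD)$.
\end{proposition}
\begin{proof}
Let $h=n/2$ and take states $x_1,\dots,x_h$. Each $x_i$ with $i>1$ has a
$b$-transition to the point distribution on $x_{i-1}$. Each $x_i$ has an
$a$-transition that gives probability $2/(2D)$ to each of $x_1,\dots,x_D$. Let
$y_1,\dots,y_h$ be a disjoint copy. Then $x_h\sim y_h$.

For $i\leq h$ and $j\leq D/2$, modify the $a$-transition of $x_i$ by changing
the numerators of $x_{2j-1}$ and $x_{2j}$ to $3$ and $1$. States with
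different indices admit different numbers of consecutive $b$-steps, so the
bisimilarity class of $x_{2j-1}$ is contained in $\{x_{2j-1},y_{2j-1}\}$. It
now gets probability $3/(2D)$ from the $a$-transition of $x_i$, and at most
$2/(2D)$ from that of $y_i$. Hence $x_i\not\sim y_i$, and following the
$b$-transitions gives $x_h\not\sim y_h$.

On the unmodified system, the algorithm must therefore read one of these two
numerators with probability at least $1/3$. There are $hD/2$ disjoint pairs of
this kind.
\end{proof}

\section{An ``on the fly'' algorithm}\label{s:local}
The algorithm of \cite{DD11} generates states only as it needs them. We now
obtain this feature too. Suppose we are given distinct states $s,t$ and a
procedure that enumerates the transitions of any state, at constant cost per
nonzero probability.

The \emph{distance} of a state is the least number of transitions needed to
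reach it from $s$ or $t$ with positive probability. Let $\CM_d$ be the pLTS
that has the states at distance at most $d$ and the transitions of the states
at distance less than $d$. Let $\CM_\infty$ be the whole reachable part. We
write $T(\CM_d)$ for the value of $T$ on $\CM_d$, with loops added at its
deadlocked states as before.

\begin{lemma}\label{l:local}
For finite $d$, we have $s\sim_dt$ in the given pLTS if and only if $s\sim_dt$
in $\CM_d$.
\end{lemma}
\begin{proof}
We show by induction on $j\leq d$ that the two versions of $\sim_j$ agree on
states at distance at most $d-j$. This is clear for $j=0$. States at distance
at most $d-j-1$ have the same transitions in both systems, and the supports of
these lie at distance at most $d-j$. By (\ref{e:lift}), whether
$\Delta\lift{\sim_j}\Theta$ holds depends only on the restriction of $\sim_j$
to the union of the two supports. This gives the claim for $j+1$.
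\end{proof}

\begin{theorem}\label{t:local}
Let $s\neq t$ be states of a finitary pLTS with word-size denominators as in
Section~\ref{s:pbisi}. Let $\delta$ be the least $d$ with $s\not\sim_dt$, or
$\infty$ if $s\sim t$. There is an ``on the fly'' algorithm that decides
$s\sim t$ without error, and without knowing $\delta$, in expected time
$O(T(\CM_\delta))+w^{O(\log w)}$. Its space is linear in the part of the
system that it reads.
\end{theorem}
\begin{proof}
First we note that $T$ is monotone up to a constant factor on the domain
$r\geq2$, $1\leq m\leq r^2$. For fixed $m$, the expression
$(2\ell-\log m)^2/\ell$ is nondecreasing in $\ell$ there. For fixed $r$, let
$m=2^{-y}m'$ with $y\geq0$, and put $x=\log(r^2/m')$. Then
\[T(r,m)\leq m'2^{-y}(1+2x^2/\ell+2y^2)=O(T(r,m')).\]

We search breadth first from $s$ and $t$, reading one probability at a time.
We keep the counts $r$ and $m$ for the part read so far, where a state none of
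whose transitions has been read counts as deadlocked. Reading one probability
does not decrease the counts and raises each by at most $2$, so $T$ grows by
at most a constant factor. From the counts and the positions of their leading
bits we maintain an estimate $\hat T=\Theta(T)$ in constant time per step.

For $\theta=1,2,4,\dots$ we perform the following phase. Continue the search
until $\hat T>\theta$ or the search is finished. If it is finished, run
\textbf{Global} on $\CM_\infty$ and report whether $s\sim t$. Otherwise let
$d$ be the largest number such that $\CM_d$ has been read completely, and run
\textbf{Global} on $\CM_d$. If $s\not\sim_dt$ there, report that
$s\not\sim t$; if not, go on to the next phase.

The answer is correct by Theorem~\ref{t:correct} and Lemma~\ref{l:local}. In
phase $\theta$ the part read has $T=O(\theta)$. By monotonicity and
Theorem~\ref{t:main}, the phase takes expected time
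$O(\theta)+w^{O(\log w)}$. Again by monotonicity, once $\theta$ exceeds a
suitable constant multiple of $T(\CM_\delta)$, the search is not interrupted
before $\CM_\delta$ has been completed, and that phase gives the answer. The
values of $\theta$ form a geometric series with $O(w)$ terms, which proves the
time bound. The space is reused from one phase to the next.
\end{proof}

In particular, let the system have $n$ states and boundedly many transitions
per state, as in \cite{DD11}, and let $w=O(\log n)$. Then the ``on the fly''
algorithm takes expected time $O(n^2)$ and space $O(n^2)$. The time bound is
optimal by Proposition~\ref{p:lower}.

\section{Conclusion}\label{s:conclude}
For probabilities with word-size denominators and words of logarithmic length,
we have shown that the logarithmic factor of partition refinement can be
removed on nearly dense pLTSs by a randomised algorithm that never errs. In
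this model the bound $O(n^7/\log n)$ of Deng and Du becomes an optimal
expected $O(n^2)$, and the algorithm can still work ``on the fly''. Three
questions are left open.
\begin{enumerate}
\item Can the same bound be reached deterministically, or for real
probabilities under unit-cost arithmetic? Our treatment of large splitters
relies on random primes and on integer numerators.
\item Can $O(m\log r)$ be improved when $m\leq r^{2-\Omega(1)}$? On dense
inputs, the only step for which our bound exceeds $O(m)$ is the counting of
packets in Lemma~\ref{l:columns}.
\item Is there a comparable saving for probabilistic similarity? The algorithm
of \cite{DD11} adapts to that preorder, whereas ours depends on
(\ref{e:lift}) and so on working with equivalences.
\end{enumerate}

\end{document}
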